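# A Sharp Threshold for Seeding Gaussian Tensor Matching from Sketched Empirical Distributions

Claude

*Autonomous unpublished manuscript*

**Summary of results.** We match two correlated Gaussian tensors of dimension $n$, fixed order $m\ge2$ and known noise level $\sigma$. Seeds are chosen from *sketches* of the empirical distributions of the slices. A sketch is a list of linear statistics observed with Gaussian error, which may be polynomially smaller than their own fluctuations (Definition 1).

- If $\sigma^4\log n\ge\pi^2/3+\varepsilon$, no rule based on the sketches names even one true pair with non-vanishing probability, whatever its running time (Theorem 2.1).
- If $\sigma^4\log n\le\pi^2/3-\varepsilon$, a polynomial-time rule finds true seeds and seeded matching recovers the permutation, with probability tending to 1 (Theorem 2.2). For matrices, this raises the noise level of the method from $\log^{-1/3}n$ to $\log^{-1/4}n$.
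- Hu conjectured that high-degree seeds, without clean-up, tolerate $\sigma\asymp\log^{-1/(3(m-1))}n$. This is false for every $m\ge3$ and all deterministic thresholds, even with exact statistics (Theorem 2.3).

## 1 Problem Formulation and Model

Fix $m\ge2$ and put $N=n^{m-1}$. A super-symmetric tensor has one free entry for each multiset $e$ of $m$ elements of $[n]$. Let $\pi^*$ be a uniformly random permutation of $[n]$. Given $\pi^*$, the pairs $(\mathcal A_e,\mathcal B_{\pi^*(e)})$ are independent standard bivariate normals with correlation $\rho=\sqrt{1-\sigma^2}\in(0,1)$.

A pair $(i,k)$ is *true* if $k=\pi^*(i)$ and *fake* otherwise. A set of pairs is *clean* if it is nonempty and has no fake pair.

The empirical distributions of the slices are
$$\mu_i=\frac1N\sum_{\omega\in[n]^{m-1}}\delta_{\mathcal A_{i,\omega}},\qquad \nu_k=\frac1N\sum_{\omega\in[n]^{m-1}}\delta_{\mathcal B_{k,\omega}}.$$
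Following Ding et al. (2021), Hu (n.d.) selects the seeds
$$\mathcal S=\{(i,k): a_i,b_k\ge\xi,\ d_p(\mu_i,\nu_k)\le\zeta\}\tag{1}$$
and extends them to a permutation. Here $a_i=\sqrt N\int x\,d\mu_i$, $b_k=\sqrt N\int x\,d\nu_k$, and $d_p$ is the $L_p$ distance between distribution functions.

We ask how much noise the best replacement for (1) can tolerate. Some limit on precision is needed for this question to differ from unrestricted matching. The value $\mathcal A_e$ is an atom of $\mu_i$ with mass proportional to the multiplicity of $i$ in $e$, so the exact measures $\mu_1,\dots,\mu_n$ determine $\mathcal A$ almost surely.

**Definition 1** (Sketches and seed rules)**.** Let $f:\mathbb R\to\mathbb R^K$ be measurable, with mean zero under $\mathcal N(0,1)$ and Euclidean norm $\sup_x|f(x)|\le R:=n^{1/11}$. Both $K$ and $f$ may depend on $n$ and $\sigma$. The *sketches* are
$$U_i=\sqrt N\int f\,d\mu_i+Z_i,\qquad V_k=\sqrt N\int f\,d\nu_k+Z'_k,$$
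where the $Z_i,Z'_k$ are independent $\mathcal N(0,I_K)$ vectors. A *seed rule* consists of such an $f$ and an arbitrary, possibly randomized, map from all $2n$ sketches to a set $\hat{\mathcal S}\subset[n]^2$.

Scaling up $f$ makes the error small. For instance, a rule may see all $2n$ normalized empirical processes on a grid of mesh $n^{-1/12}$ in $[-\log n,\log n]$, with errors of order $n^{-1/24}$. It may process them jointly and need not compare them pair by pair.

## 2 Limits of Seeded Tensor Matching

**Notations.**

1. Constants $C,c>0$ may depend on $m$ and $\varepsilon$, but not on $n,K,f$. "With high probability" (w.h.p.) means with probability tending to 1. The undecorated symbol $\pi$ is the number $3.14\ldots$, $J$ is the all-ones matrix, and $\Phi$ is the normal distribution function.

2. Write $U_i=\sum_e w_{ie}f(\mathcal A_e)+Z_i$. Then $0\le w_{ie}\le (m-1)!/\sqrt N$, and $w_{ie}=0$ unless $i\in e$. For $i\ne j$,
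$$\alpha_1:=\sum_e w_{ie}^2\in[1,(m-1)!],\qquad \alpha_2:=\sum_e w_{ie}w_{je}=O(1/n).$$

3. Expand $f=\sum_{j\ge1}\hat f_jh_j$ in orthonormal Hermite polynomials. The vector $y_e=(f(\mathcal A_e),f(\mathcal B_{\pi^*(e)}))$ has covariance
$$\Gamma=\sum_{j\ge1}\begin{bmatrix}1&\rho^j\\ \rho^j&1\end{bmatrix}\otimes\hat f_j\hat f_j^{\top}.\tag{2}$$

4. $P$ is the law of $(U_i,V_{\pi^*(i)})$, and $P^G=\mathcal N(0,\alpha_1\Gamma+I)$ is the Gaussian law with the same covariance. The products of their two marginals are $Q$ and $Q^G$. In the *independent model*, the pairs $(U_i,V_{\pi^*(i)})$ are i.i.d. with law $P$ given $\pi^*$.

5. $P_{\rho,K}$ is the law of $(X,Y)\in\mathbb R^K\times\mathbb R^K$ whose coordinate pairs $(X_j,Y_j)$ are independent standard bivariate normals with correlations $\rho^j$. Its log-density with respect to $Q_K=\mathcal N(0,I_{2K})$ is
$$\Lambda_{\rho,K}(x,y)=\sum_{j=1}^K\left[-\frac12\log(1-\rho^{2j})+\frac{2\rho^jx_jy_j-\rho^{2j}(x_j^2+y_j^2)}{2(1-\rho^{2j})}\right].$$

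The lemmas used below are stated and proved in Section 2.4.

### 2.1 Lower Bound for All Seed Rules

**Theorem 2.1** (No seeds above the threshold)**.** *Fix $m\ge2$ and $\varepsilon>0$, and suppose $\sigma^4\log n\ge\pi^2/3+\varepsilon$. There is $c>0$ such that, uniformly over the seed rules of Definition 1,*
$$\mathbb P\Big(\hat{\mathcal S}\text{ contains more than }e^{-c\sqrt{\log n}}\,|\hat{\mathcal S}|\text{ true pairs}\Big)\to0 .$$
*In particular, $\mathbb P(\hat{\mathcal S}\text{ is clean})\to0$, and a rule that outputs one pair is wrong w.h.p.*

**Why does the order not help?** A larger $m$ reduces the number of seeds needed, but the difficulty lies in finding the first one. A true pair stands out from the fake pairs only when its likelihood ratio reaches about $n$. By Lemma 4, when $\sigma\asymp\log^{-1/4}n$ the expected number of such pairs in the Gaussian approximation is
$$\exp\left(\frac{\pi^2}{6\sigma^2}-\frac{\sigma^2\log n}{2}+o(\sigma^{-2})\right),$$
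which does not involve $m$.

*Proof of Theorem 2.1.* By Lemma 2, up to $o(1)$ in total variation, the sketches arise from the independent model by adding one common vector to all $U_i$ and another to all $V_k$. A rule can generate these two vectors itself. It therefore suffices to treat the independent model.

Define $\sigma_0\le\sigma$ by $\sigma_0^4\log n=\pi^2/3+\varepsilon$, and put
$$\rho_0=\sqrt{1-\sigma_0^2},\qquad\gamma=\sigma_0^2/2,\qquad\eta=\exp\big(-\varepsilon/(8\sigma_0^2)\big).$$
We check the hypotheses of Lemma 5. The law $P$ has a positive density, so $L=dP/dQ$ exists. The two sketches of a true pair are functions of $\rho$-correlated Gaussian vectors and independent noise. By the Hermite expansion, their maximal correlation is at most $\rho\le1-\gamma$. Also $\eta\ge1/n$ and $\sqrt\eta\log^{3/2}n=o(\gamma)$. It remains to prove
$$nP(L>\eta n)=o(\eta).\tag{3}$$

By (2), $P^G$ is the law of
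$$\Big(\sqrt{\alpha_1}\sum_j\hat f_jX_j+Z,\ \ \sqrt{\alpha_1}\sum_j\hat f_jY_j+Z'\Big),$$
where the $(X_j,Y_j)$ are independent standard pairs with correlations $\rho^j$. Independent $X$ and $Y$ give $Q^G$. If we truncate the sums at $j\le K'$, both laws converge in total variation as $K'\to\infty$.

Correlation $\rho^j$ is obtained from $\rho_0^j$ by mixing $Y_j$ with fresh Gaussian noise. Hence a single Markov kernel maps $P_{\rho_0,K'}$ and $Q_{K'}$ to the two truncated laws. Splitting according to whether $\Lambda_{\rho_0,K'}\ge t$ gives, for every event $E$ and every $t$,
$$P^G(E)\le p_t+e^tQ^G(E),\qquad p_t:=\sup_{K'}P_{\rho_0,K'}(\Lambda_{\rho_0,K'}\ge t).$$

Take $E=\{L>\eta n\}$ and $e^t=\eta n/8$. Apply Lemma 3 twice and use $Q(E)\le P(E)/(\eta n)$. For large $n$,
$$P(E)\le2p_t+4e^tQ(E)+n^{-9}\le2p_t+\tfrac12P(E)+n^{-9}.$$
Lemma 4, with $\kappa=-\varepsilon/2$ and $u=-\varepsilon/8$, now yields
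$$nP(E)/\eta\le\exp\big((-\varepsilon/4+o(1))/\sigma_0^2\big)+o(1)\to0 .$$
This proves (3).

By Lemma 5, w.h.p. every pair has posterior probability at most $2\eta$ of being true. On that event, Markov's inequality bounds by $2\sqrt\eta$ the posterior probability that $\hat{\mathcal S}$ has more than $\sqrt\eta\,|\hat{\mathcal S}|$ true pairs. Finally, $\sqrt\eta=e^{-c\sqrt{\log n}}$ for a constant $c>0$. $\square$

### 2.2 Seeded Matching up to the Threshold

Algorithm 1 replaces the degree test and the distance test in (1) by one likelihood-ratio score. The constant $C_0$ is large and depends only on $m$.

---

**Algorithm 1** Tensor matching with likelihood-ratio seeds

**Input:** tensors $\mathcal A,\mathcal B$, noise level $\sigma$, margin $\varepsilon$.

1. Define $\sigma_0$ by $\sigma_0^4\log n=\pi^2/3-\varepsilon/2$. Put $\rho_0=\sqrt{1-\sigma_0^2}$ and $K=\lceil\log^{2/3}n\rceil$. For $j\le K$, define $c_j>0$ by $\alpha_1c_j^2/(1+\alpha_1c_j^2)=(\rho_0/\rho)^j$.
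2. Let $f_j$ be $c_jh_j(x)\mathbb 1\{|x|\le\log n\}$ minus its Gaussian mean. Compute the sketches, and divide their $j$th coordinates by $(1+\alpha_1c_j^2)^{1/2}$ to get $X_i,Y_k\in\mathbb R^K$.
3. Select the $s=\lceil(C_0\log n)^{1/(m-1)}\rceil$ pairs with the largest scores $\Lambda_{\rho_0,K}(X_i,Y_k)$. Stop with failure unless they form a bijection $\pi_0:S\to S'$.
4. Put $\hat\pi=\pi_0$ on $S$. For $i\notin S$, let $\hat\pi(i)$ be the index $k\notin S'$ that maximizes
$$H_{ik}=\sum_{\omega\subset S,\ |\omega|=m-1}\mathcal A_{i,\omega}\mathcal B_{k,\pi_0(\omega)}.$$

**Output:** $\hat\pi$.

---

**Theorem 2.2** (Recovery below the threshold)**.** *Fix $m\ge2$ and $\varepsilon>0$, and suppose $\sigma^4\log n\le\pi^2/3-\varepsilon$. For large $n$, lines 1–3 are a seed rule in the sense of Definition 1. With high probability the seeds are clean and $\hat\pi=\pi^*$. The algorithm uses $n^m\log^{O(1)}n$ arithmetic operations.*

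**Remark 1** (Earlier work)**.** The method is due to Ding et al. (2021). For Wigner matrices, their Section 2 reaches $\sigma=O(1/\log n)$ with distances alone and $\sigma=O(\log^{-1/3}n)$ with the seeds (1). Ding, Fei and Wang (2023) treat inhomogeneous Gaussian matrices at $\sigma=O(1/\log n)$. To our knowledge, $\log^{-1/3}n$ was the best rate for seeds chosen from empirical distributions, and no lower bound over seed rules was known.

Line 4 is essentially Hu's seeded statistic. The score comes from the problem of testing two shuffled samples for correlation (Bai and Hsing, 2005; Jiao et al., 2025). Elimelech and Huleihel (2024) connect that problem with Hermite polynomials and integer partitions, whose generating function is the source of our $\pi^2$. The independent model is a database alignment problem; see Dai et al. (2019) for its exact and almost exact recovery thresholds with Gaussian features.

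**Remark 2** (Scope)**.** Theorem 2.1 concerns seeds chosen from sketches. It does not limit algorithms that return to the tensor entries before committing to any pair. Such algorithms can tolerate constant noise for matrices (Ding and Li, 2022).

*Proof of Theorem 2.2.* We first show that the seeds are clean, and then that line 4 succeeds although the seeds depend on the data. The operation count is immediate.

**Clean seeds.** We have $c_j^2=O(\sqrt{\log n})$ and $|h_j(x)|\le(|x|+\sqrt j)^j$. Hence $\sup|f|=n^{o(1)}$, as Definition 1 requires.

Without the truncation in line 2, the rescaled laws $P^G$ and $Q^G$ would be exactly $P_{\rho_0,K}$ and $Q_K$. Since $\mathbb Eh_j^4\le9^j$, the truncation changes each covariance entry by at most $e^{-c\log^2n}$. The ideal covariances have smallest eigenvalue at least $1-\rho_0$, so the change in total variation is below $n^{-10}$.

Put $\kappa=\varepsilon/4$, $t=\log n+3\kappa/(4\sigma_0^2)$ and $\Lambda=\Lambda_{\rho_0,K}$. Lemma 4 gives
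$$nP_{\rho_0,K}(\Lambda\ge t+1)=\exp\big((\kappa/4+o(1))/\sigma_0^2\big)\gg s,$$
$$n^2Q_K(\Lambda\ge t-1)\le n^2e^{1-t}P_{\rho_0,K}(\Lambda\ge t-1)=\exp\big((-\kappa/2+o(1))/\sigma_0^2\big)\to0 .$$
Lemma 3 transfers these estimates to $P$ and $Q$. So in the independent model, w.h.p., at least $s$ true pairs score at least $t+1$ and every fake pair scores below $t-1$.

Lemma 3 also shows that w.h.p. all $|X_i|,|Y_k|\le\log n$. The common shift in Lemma 2 has norm at most $n^{-1/3}$ w.h.p., and the coefficients of $\Lambda$ are $O(\sigma_0^{-2})$. The shift therefore changes every score by $o(1)$. By Lemma 2, the actual seeds are clean w.h.p.

**Completion.** We use the stability argument familiar from adaptive data analysis (Dwork et al., 2015). Take $\pi^*$ to be the identity. Fix $i\ne k$ and a deterministic $s$-set $S$ that avoids $i$ and $k$.

Let $E_S$ be the event that line 3 selects $\{(j,j):j\in S\}$. Let $F_S$ be the event that $H_{ii}\le H_{ik}$ when $H$ is computed from these seeds. Each of $H_{ii}$ and $H_{ik}$ is a sum of $d=\binom s{m-1}$ independent products of standard normals. The products have mean $\rho\ge3/4$ in the first sum and mean $0$ in the second. Bernstein's inequality gives $\mathbb P(F_S)\le2e^{-cd}\le n^{-3}$ when $C_0$ is large.

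The event $F_S$ depends on only $2d$ of the pairs $(\mathcal A_e,\mathcal B_e)$. Resample those pairs to obtain $(\tilde{\mathcal A},\tilde{\mathcal B})$, which has the original law and is independent of $F_S$. This moves the vector of all sketches by $O(dR/\sqrt N)=o((s\log n)^{-1/2})$. Lemma 1 with $\delta=n^{-s}$ gives
$$\mathbb P(E_S\mid\mathcal A,\mathcal B)\le2\,\mathbb P(E_S\mid\tilde{\mathcal A},\tilde{\mathcal B})+n^{-s}.$$
The events $E_S$ are disjoint, so
$$\sum_S\mathbb P(E_S\cap F_S)\le n^{-3}\sum_S\big(2\mathbb P(E_S)+n^{-s}\big)\le3n^{-3}.$$
A union bound over $(i,k)$ completes the proof. $\square$

### 2.3 High-Degree Seeds

The set (1) uses exact statistics, so Theorem 2.1 does not apply to it directly. The next result closes this gap.

**Theorem 2.3** (Failure of high-degree seeds)**.** *Fix $m\ge2$, $p\in[1,\infty)$ and $\varepsilon>0$, and suppose $\sigma^4\log n\ge\pi^2/3+\varepsilon$. For all deterministic thresholds $\xi=\xi_n$ and $\zeta=\zeta_n$, the set $\mathcal S$ in (1) is clean with probability tending to $0$.*

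**Remark 3** (Hu's conjecture)**.** Hu's conjectured Theorem 2.2 asserts exact recovery for $\sigma\le c\log^{-1/(3(m-1))}n$. It is stated for the algorithm without clean-up, whose output retains every seed. A fake seed makes that output wrong, and an empty seed set leaves nothing to match with. For $m\ge3$, the conjectured noise level has $\sigma^4\log n\to\infty$. Theorem 2.3 therefore disproves the conjecture for every $c>0$.

*Proof of Theorem 2.3.* We approximate $\mathcal S$ by a seed rule, and then show that borderline pairs do not matter.

**Approximation.** Let $D=\lceil\log n\rceil$ and $M=\lceil n^{1/12}\rceil$. Let $t_1,\dots,t_K$ be the $K=2DM$ multiples of $1/M$ in $[-D,D)$, and take
$$f_l(x)=\sqrt M\,\big(\mathbb 1\{x\le t_l\}-\Phi(t_l)\big).$$
Then $\sup|f|\le M\sqrt{2D}\le R$ for large $n$. For $u\in\mathbb R^K$, let $\bar u$ be the step function on $[-D,D)$ that equals $u_l/\sqrt M$ on $[t_l,t_l+1/M)$. Put $\deg u=-\int\bar u$ and $z=\sqrt N\zeta$, and define the convex function
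$$\Psi(u,v)=\max\{\xi-\deg u,\ \xi-\deg v,\ \|\bar u-\bar v\|_p-z\}.$$

Let $F_i$ be the distribution function of $\mu_i$. With high probability all tensor entries lie in $(-D,D)$. In that case $d_p$ is an integral over $[-D,D]$, and $a_i=-\int_{-D}^D\sqrt N(F_i-\Phi)$.

An increment of $\sqrt N(F_i-\Phi)$ inside one grid cell has variance $O(1/M)$, and its independent summands are $O(N^{-1/2})$. Apply Bernstein's inequality on a finer grid of mesh at most $1/N$, and use monotonicity between its points. With high probability, for all $i$,
$$\sup_{[-D,D)}\big|\bar U_i-\sqrt N(F_i-\Phi)\big|\le M^{-1/2}\log n,$$
and the same holds for the $V_k$.

Use Lemma 2 to couple the sketches with an independent model $(U'_i,V'_k)$. The common shift has norm at most $n^{-1/3}$ w.h.p. With $\delta=n^{-1/25}$, we obtain w.h.p.
$$\mathcal S'(-\delta)\subset\mathcal S\subset\mathcal S'(\delta),\qquad\mathcal S'(x):=\{(i,k):\Psi(U'_i,V'_k)\le x\}.$$

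Suppose these inclusions hold and $\mathcal S$ is clean. Then either $\mathcal S'(-\delta)$ is clean, or $\mathcal S'(\delta)$ contains a true pair while $\mathcal S'(-\delta)$ contains none. The first event has probability $o(1)$ by the proof of Theorem 2.1. The second has probability
$$\big(1-P(\Psi\le-\delta)\big)^n-\big(1-P(\Psi\le\delta)\big)^n.\tag{4}$$
Put $q(x)=P^G(\Psi\le x)$. By Lemma 3, (4) tends to $0$ if $q(\delta)<n^{-2}$, and also if $q(-\delta)=(1-o(1))q(\delta)$. We assume $q(\delta)\ge n^{-2}$ and prove the latter relation.

**Borderline pairs.** Let $(U,V)\sim P^G$. The variable $\deg U$ is centered normal with variance $\alpha_1+o(1)$, so $\xi\le C\sqrt{\log n}$.

Consider the integrals of $\bar U-\bar V$ over $[j-1,j]$ for $1\le j\le300$. Each is at most $\|\bar U-\bar V\|_p$ in absolute value. The functions $x\mapsto\int_{j-1}^j\mathbb 1\{x\le t\}\,dt$ are linearly independent modulo constants, and their grid approximations converge uniformly. By (2) and $2(1-\rho)\ge\sigma^2$, the covariance of these integrals is at least $c\sigma^2I$. Hence $q(\delta)\le(C(z+\delta)_+/\sigma)^{300}$. This forces $z\ge2r$, where $r:=n^{-1/100}/2$.

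The cross-covariance in (2) is symmetric and positive semidefinite. Thus $U+V$ and $U-V$ are independent, and
$$\operatorname{Cov}(U-V)\preceq2\operatorname{Cov}(U)\preceq\operatorname{Cov}(U+V).$$
The values of $\bar U$ are those of $\sqrt{\alpha_1}$ times a Brownian bridge at the points $\Phi(t_l)$, plus independent noise whose maximum is $n^{-1/24+o(1)}$ w.h.p. A Brownian bridge stays in $[-y,y]$ with probability at least $e^{-C/y^2}$ for $y\le1$. By Anderson's inequality,
$$\mathbb P\big(\|\bar U-\bar V\|_\infty\le r/(2D)\big)\ge\exp(-CD^2/r^2).$$
Independently, $\deg(U+V)\ge2\xi+3$ with probability at least $n^{-C}$. Together these two events imply $\Psi\le-r$. So $\log q(-r)\ge-n^{1/50+o(1)}$.

Since $\Psi$ is convex, $q$ is log-concave by Prékopa's theorem. With $\lambda=2\delta/(\delta+r)=O(n^{-3/100})$,
$$\log q(-\delta)\ge(1-\lambda)\log q(\delta)+\lambda\log q(-r)\ge\log q(\delta)-o(1).\qquad\square$$

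### 2.4 Technical Lemmas

**Lemma 1** (Gaussian smoothing)**.** *Let $\phi$ be a measurable $[0,1]$-valued function on a Euclidean space, let $Z$ be standard normal, and let $0<\delta\le1/2$. Put $g(x)=\delta+\mathbb E\phi(x+Z)$. For $1\le j\le5$ and every vector $v$,*
$$\|\nabla^jg\|_F\le\sqrt{j!},\qquad|\partial_v^jg|\le C|v|^j\log^{j/2}(1/\delta)\,g,$$
*where $C$ is absolute. In particular, $g(x+v)\le g(x)\exp\big(C|v|\sqrt{\log(1/\delta)}\big)$.*

*Proof of Lemma 1.* For a multi-index $\mathbf k$, we have $\partial^{\mathbf k}g(x)=\sqrt{\mathbf k!}\,\mathbb E[\phi(x+Z)h_{\mathbf k}(Z)]$. Bessel's inequality gives the first bound.

For a unit vector $v$, we have $\partial_v^jg(x)=\sqrt{j!}\,\mathbb E[\phi(x+Z)h_j(\langle v,Z\rangle)]$. The event $|\langle v,Z\rangle|\le2\sqrt{\log(1/\delta)}$ contributes at most $C\log^{j/2}(1/\delta)g(x)$. Its complement has probability at most $2\delta^2$, and so contributes at most $C\delta$ by Cauchy–Schwarz. The last claim follows by integrating the case $j=1$. $\square$

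**Lemma 2** (Decoupling the slices)**.** *Let $W_1,\dots,W_n\sim P$ and $W_0\sim\mathcal N(0,\alpha_2\Gamma)$ be independent. Given $\pi^*$, the total variation distance between $(U_i,V_{\pi^*(i)})_{i\in[n]}$ and $(W_i+W_0)_{i\in[n]}$ is $O(R^5/\sqrt n)=o(1)$. Moreover, $\mathbb E|W_0|^2=O(R^2/n)$.*

*Proof of Lemma 2.* The last claim follows from $\operatorname{tr}\Gamma\le2R^2$.

Work in $\mathbb R^n\otimes\mathbb R^{2K}$. Apart from standard Gaussian noise, the first array is the sum of the vectors $(w_{ie})_i\otimes y_e$. The second is $\mathbf 1\otimes W_0$ plus the sum of the vectors $w_{ie}\mathbf e_i\otimes y_{ie}$ over all $e$ and $i\in e$, where the $y_{ie}$ are independent copies of $y_e$. Each family has $O(n^m)$ independent centered members, of norm at most $\beta=CR/\sqrt N$.

For $t\in[0,1]$, keep each member of the first family with probability $t$ and each member of the second with probability $1-t$, independently. Let $\Sigma_t$ be the sum of the kept members plus $\sqrt{1-t}\,\mathbf 1\otimes W_0$. It suffices to bound $\frac d{dt}\mathbb Eg(\Sigma_t)$ for every $g$ as in Lemma 1. Put $G_j=\mathbb E\nabla^jg(\Sigma_t)$, so that $\|G_j\|_F\le\sqrt{j!}$.

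Consider a member $x$ with keeping probability $\theta$ and moments $M_j=\mathbb Ex^{\otimes j}$. Let $\Sigma^-$ be $\Sigma_t$ without its contribution. Then
$$\Delta_x:=\mathbb E[g(\Sigma^-+x)-g(\Sigma^-)]=\sum_{j=2}^4\frac{\langle G_j,M_j\rangle}{j!}-\frac\theta4\langle G_4,M_2\otimes M_2\rangle+O(\beta^5).\tag{5}$$
To see this, expand to fourth order at $\Sigma^-$, and then replace $\Sigma^-$ by $\Sigma_t$ in the derivatives. Since $x$ is centered, the replacement changes the terms $j=3,4$ by $O(\beta^5)$. For $j=2$ it produces the displayed correction, up to $O(\beta^5)$.

The derivative of $\mathbb Eg(\Sigma_t)$ equals
$$\sum_{\text{first family}}\Delta_x-\sum_{\text{second family}}\Delta_x-\tfrac12\langle G_2,\alpha_2J\otimes\Gamma\rangle .$$
Let $\Theta_j=\sum_e((w_{ie})_i)^{\otimes j}$. The $j$th moments of the first family sum to $\Theta_j\otimes\mathbb Ey_e^{\otimes j}$. For the second family, $\Theta_j$ is replaced by its diagonal. The tensor $\Theta_j$ has $O(n^r)$ entries with $r$ distinct indices, and each is $O(n^{m-r}N^{-j/2})$. We bound the contributions of (5) by order.

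- *Order 2.* The covariance terms cancel except for $-\alpha_2I\otimes\Gamma$, which has Frobenius norm $O(R^2/\sqrt n)$.
- *Order 3.* The diagonal of $\Theta_3$ cancels. The rest has squared norm $O(n^{2m-2}N^{-3})=O(1/n)$, so the contribution is $O(R^3/\sqrt n)$.
- *Order 4.* We have $\|\Theta_4\|_F^2=O(n^{2m-1}N^{-4})=O(1/n)$. In each family, the sums of $M_4$ and of $M_2\otimes M_2$ therefore have norm $O(R^4/\sqrt n)$.
- *Remainders.* Their total is $O(n^m\beta^5)=O(R^5/\sqrt n)$. $\square$

**Lemma 3** (Gaussian comparison for rare events)**.** *Uniformly over $f$ and over events $E$,*
$$n^{-10}+P(E)=(1+o(1))\big(n^{-10}+P^G(E)\big).$$
*The same holds for $Q$ and $Q^G$.*

*Proof of Lemma 3.* Each of $P$ and $Q$ is the law of standard Gaussian noise plus $O(N)$ independent centered vectors of norm at most $\beta=CR/\sqrt N$. Following Lindeberg, we replace these vectors one at a time by Gaussian vectors with the same covariance.

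Take $g$ from Lemma 1 with $\phi=\mathbb 1_E$ and $\delta=n^{-10}$. Put $\lambda=C\sqrt{\log n}$, so that $\lambda\beta\to0$. Let $v$ be a summand or its replacement. In both cases $\mathbb Ee^{|v|^2/(4\beta^2)}\le2$, and hence $\mathbb E|v|^3e^{\lambda|v|}=O(\beta^3)$. Taylor's formula and Lemma 1 give, for every $x$,
$$\mathbb Eg(x+v)=g(x)+\tfrac12\langle\nabla^2g(x),\operatorname{Cov}v\rangle+O(\lambda^3\beta^3)g(x).$$
The middle term is the same in both cases and is $O(\lambda^2\beta^2)g(x)$. Each replacement therefore multiplies the expectation of $g$ by $1+O(\lambda^3\beta^3)$. Since $N\lambda^3\beta^3\to0$, the lemma follows. $\square$

**Lemma 4** (Tail of the likelihood ratio)**.** *Fix $\kappa<\pi^2/6$ and $u\in\mathbb R$. Suppose $\sigma^4\log n=\pi^2/3-2\kappa$ and $t=\log n+u/\sigma^2+O(1)$. Then, uniformly in $K$,*
$$nP_{\rho,K}(\Lambda_{\rho,K}\ge t)\le\exp\big((\kappa-u+o(1))/\sigma^2\big).$$
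*Equality holds for $K=\lceil\log^{2/3}n\rceil$.*

*Proof of Lemma 4.* Put $I_K=-\sum_{j\le K}\log(1-\rho^{2j})$. Comparison with $\int_0^\infty-\log(1-e^{-x})\,dx=\pi^2/6$ shows that $\sigma^2I_K\le\pi^2/6$, and that $\sigma^2I_K\to\pi^2/6$ when $K\sigma^2\to\infty$.

In the coordinates $X_j\pm Y_j$, under $P_{\rho,K}$,
$$\Lambda=\frac{I_K}2+\sum_{j\le K}\frac{\rho^j}2\big(G_j^2-G_j'^2\big),$$
where the $G_j,G'_j$ are independent standard normals.

**Upper bound.** Take $\theta=\rho^{\sigma-1}=1+\sigma^2/2+O(\sigma^3)$. We have $\theta^2\rho^{2j}=\rho^{2(j-1+\sigma)}$ and $1-\rho^{2\sigma}\ge\sigma^3$. Therefore
$$\mathbb Ee^{\theta\Lambda}=e^{\theta I_K/2}\prod_{j\le K}(1-\theta^2\rho^{2j})^{-1/2}\le\sigma^{-3/2}e^{(1+\theta)I_K/2}.$$
Also $\theta t=\log n+(u+\pi^2/6-\kappa+o(1))/\sigma^2$. Markov's inequality gives the claim.

**Lower bound.** Write $\Lambda=\rho G_1^2/2+\Lambda'$. Then $\mathbb Ee^{\Lambda'}=\sqrt{1-\rho}\,e^{I_K}$. Under the measure tilted by $e^{\Lambda'}$, the positive part of $\Lambda'$ has mean at most
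$$\frac{I_K}2+\sum_{j=2}^K\frac{\rho^j}{2(1-\rho^j)}=O(\sigma^{-2}\log K)=o(t).$$
Hence $\mathbb E[e^{\Lambda'};0\le\Lambda'\le t]\ge(1-o(1))\mathbb Ee^{\Lambda'}-1$. On the event $0\le\Lambda'\le t$, the normal tail bound gives
$$\mathbb P(\Lambda\ge t\mid\Lambda')\ge ct^{-1/2}e^{-(t-\Lambda')/\rho}\ge ct^{-1/2}e^{-t/\rho}e^{\Lambda'}.$$
So $\log\mathbb P(\Lambda\ge t)\ge I_K-t/\rho-o(\sigma^{-2})$. Since $t/\rho=\theta t+o(\sigma^{-2})$, this matches the upper bound. $\square$

**Lemma 5** (Posterior bound for independent pairs)**.** *Let $\pi^*$ be uniform, and given $\pi^*$ let $(X_i,Y_{\pi^*(i)})$ be i.i.d. pairs of random vectors with law $P$. Suppose $P$ has density $L$ with respect to the product $Q$ of its marginals. Suppose its maximal correlation, the $L_2$ operator norm of the kernel $L-1$, is at most $1-\gamma$. If*
$$\eta\ge1/n,\qquad\sqrt\eta\log^{3/2}n=o(\gamma),\qquad nP(L>\eta n)=o(\eta),$$
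*then w.h.p. $\max_{i,k}\mathbb P(\pi^*(i)=k\mid X,Y)\le2\eta$.*

*Proof of Lemma 5.* Put $T_{ik}=L(X_i,Y_k)/n$. The posterior weight of a permutation $\tau$ is proportional to $\prod_iT_{i\tau(i)}$. We verify the hypotheses of Lemma 6. They are invariant under permutations of the columns, so we take $\pi^*$ to be the identity.

**Entries and sums.** Let $\bar L=L\,\mathbb 1\{L\le\eta n\}$. Call $x$ *good* if $\int(L-\bar L)(x,y)\,P_Y(dy)\le\eta$, and define good $y$ in the same way. By Markov's inequality, a sample point fails to be good with probability $o(1/n)$. Also $n^2Q(L>\eta n)\le nP(L>\eta n)/\eta\to0$.

So w.h.p. all sample points are good and all $T_{ik}\le\eta$. Apply Bernstein's inequality to $\bar L$, conditionally on $X_i$ or on $Y_k$. With high probability, all row and column sums of $T$ lie within $\delta:=C\sqrt{\eta\log n}$ of $1$.

**Spectral gap.** Let $M(x,y)=\bar L(x,y)-1$ if $x$ and $y$ are good, and $M(x,y)=0$ otherwise. By Schur's test, this kernel has operator norm at most $\lambda:=1-\gamma+\eta$. Also $|M|\le\eta n$, and the integral of $|M|$ in either variable is at most $2$.

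We use Rudelson's inequality (Vershynin, 2012, Theorem 5.48). For at most $n$ i.i.d. vectors $v_i$, with $a=\|\sum_i\mathbb Ev_i\otimes v_i\|$ and $b=\mathbb E\max_i|v_i|^2$,
$$\mathbb E\Big\|\sum_i(v_i\otimes v_i-\mathbb Ev_i\otimes v_i)\Big\|\le C\big(\sqrt{ab\log n}+b\log n\big).\tag{6}$$
The bound does not depend on the dimension, so it holds in separable Hilbert spaces.

For $S\subset[n]$, let $M_S$ have entries $M(X_i,Y_k)/n$ for $i\in S$, $k\notin S$, and zeros elsewhere. First apply (6) to the functions $v_i=M(X_i,\cdot)/\sqrt n$ for $i\in S$, which satisfy $|v_i|^2\le2\eta$. Their Gram matrix $G$ obeys
$$\mathbb E\big(\|G\|-\lambda^2|S|/n\big)_+=O(\delta).$$

Given $(X_i)_{i\in S}$, the columns of $M_S$ indexed by $k\notin S$ are i.i.d., and their second moments sum to $(1-|S|/n)G$. Column $k$ has squared norm at most $\eta\sum_{i\in S}|M(X_i,Y_k)|/n$. By Bernstein's inequality, the maximum of these bounds has expectation $O(\eta)$. Apply (6) conditionally, and then use Cauchy–Schwarz, to get
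$$\mathbb E\big(\|M_S\|^2-\lambda^2/4\big)_+=O(\delta).$$

Let $M^\circ$ be the off-diagonal part of $(M(X_i,Y_k)/n)_{i,k}$. It equals twice the average of $M_S+M_{S^c}$ over all $S$. Moreover $\|M_S+M_{S^c}\|=\max(\|M_S\|,\|M_{S^c}\|)$. By convexity,
$$\mathbb E(\|M^\circ\|^2-\lambda^2)_+=O(\delta)=o(\gamma).$$
With high probability, $T-J/n$ differs from $M^\circ$ by a diagonal matrix of norm at most $\eta$. Hence $\|T-J/n\|\le1-\gamma/5$ w.h.p., and Lemma 6 applies with gap $\gamma/5$. $\square$

The last lemma adapts an argument of Granet and Joos (2023) to weighted matrices. They studied random perfect matchings of dense regular graphs by switching along long cycles, which they counted with random walks.

**Lemma 6** (Switching along long cycles)**.** *There is an absolute $c>0$ with the following property. Let $n\ge100$ and $\delta,\gamma\in(0,1]$. Let $T\in[0,\eta]^{n\times n}$ have all row and column sums in $[1-\delta,1+\delta]$. Suppose $\|T-J/n\|\le1-\gamma$ and $(\delta+\sqrt\eta)\log n\le c\gamma$. Then the weights $w(\tau)=\prod_jT_{j\tau(j)}$ satisfy*
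$$\sum_{\tau:\ \tau(i)=k}w(\tau)\le2T_{ik}\sum_\tau w(\tau)\quad\text{for all }i,k.$$

*Proof of Lemma 6.* Put $T'=T/(1+2\delta)$. Let $u_i$ and $v_k$ be the amounts by which its row and column sums fall short of $1$. They lie between $\delta/(1+2\delta)$ and $3\delta/(1+2\delta)$. The matrix $T''=T'+uv^\top/\sum_iu_i$ is doubly stochastic, and
$$0\le T''_{ik}-T'_{ik}\le9\delta/n,\qquad\|T''-J/n\|\le1-\gamma+5\delta\le1-\gamma/2 .$$

**Counting cycles.** For a permutation $\tau$, define $W=W_\tau$ by $W_{ab}=T'_{a\tau(b)}$. Define $\tilde W$ from $T''$ in the same way. The entries of $\tilde W^t$ are within $(1-\gamma/2)^t$ of $1/n$. By telescoping, the entries of $\tilde W^t-W^t$ lie in $[0,9\delta t/n]$. With $\ell=2\lceil4\log n/\gamma\rceil$ and $c$ small, it follows that
$$0.9/n\le(W^t)_{ab}\le1.1/n\qquad(\ell/2\le t\le\ell).\tag{7}$$
Also $(W^t)_{ab}\le\eta$ for every $t\ge1$.

Give each closed walk $C=(a_0,\dots,a_\ell)$ with $a_0=a_\ell=i$ the weight $W_\tau(C)=\prod_jW_{a_ja_{j+1}}$. For fixed $0\le j<j'<\ell$, the walks with $a_j=a_{j'}$ have total weight at most
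$$\max_b(W^{j'-j})_{bb}\cdot(W^{\ell-j'+j})_{ii}\le1.1\eta/n,$$
because both exponents are positive and one is at least $\ell/2$. Hence, for every $\tau$, the simple cycles have total weight at least $(0.9-1.1\ell^2\eta)/n\ge0.8/n$.

**Switching.** Given $\tau$ and a simple cycle $C$, define $\tau'(a_j)=\tau(a_{j+1})$ on the cycle and $\tau'=\tau$ elsewhere. Let $C'$ be $C$ reversed. The map $(\tau,C)\mapsto(\tau',C')$ is an involution, and
$$w(\tau)W_\tau(C)=w(\tau')W_{\tau'}(C').$$
If $\tau(i)=k$, then the first step of $C'$ goes from $i$ to $\tau'^{-1}(k)$ and has weight $T'_{ik}$. Summing and using (7),
$$\frac{0.8}n\sum_{\tau:\ \tau(i)=k}w(\tau)\le\sum_{\tau'}w(\tau')\,T_{ik}\,(W_{\tau'}^{\ell-1})_{\tau'^{-1}(k),\,i}\le\frac{1.1}nT_{ik}\sum_{\tau'}w(\tau').\qquad\square$$

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131:528–552.

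Dai, O. E., Cullina, D., and Kiyavash, N. (2019). Database alignment with Gaussian features. *AISTATS*, 3225–3233.

Ding, J., Fei, Y., and Wang, Y. (2023). Efficiently matching random inhomogeneous graphs via degree profiles. arXiv:2310.10441.

Ding, J. and Li, Z. (2022). A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.

Ding, J., Ma, Z., Wu, Y., and Xu, J. (2021). Efficient random graph matching via degree profiles. *Probability Theory and Related Fields*, 179(1):29–115.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*, 117–126.

Elimelech, D. and Huleihel, W. (2024). Detection of correlated random vectors. arXiv:2401.13429.

Granet, B. and Joos, F. (2023). Random perfect matchings in regular graphs. arXiv:2301.10131.

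Hu, J. (n.d.). Proofs. Research note on Gaussian tensor matching.

Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. Preprint.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.
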